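# Optimality of Temporal Difference Learning for policy evaluation with heavy-tailed features

Claude

*Autonomous unpublished manuscript*

## Annotation

Existing mean squared error (MSE) bounds for Temporal Difference (TD) learning with the optimal leading term $\mathrm{Tr}(\Sigma_\infty)/N$ require the random update matrix to have finite variance. We remove this requirement. A truncated, recursive version of variance-reduced TD (VRTD), with linear memory, attains this term with constant one whenever the features and the noise at the solution have finite second moments. Suppose in addition that $\mathbb E\|\psi\|^{2p}\le1$ for some $1<p<2$, and that the feature covariance is at least $\lambda I$. Then the relative excess error is at most of order $((1-\gamma)\lambda)^{-p}N^{1-p}$. We prove that no estimator improves this order in the worst case. The proofs control both the size of the remainder and its correlation with the leading term.

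## Аннотация

Известные оценки среднеквадратической ошибки метода временных разностей с оптимальным главным членом требуют конечной дисперсии случайной матрицы шага. Мы снимаем это условие для варианта VRTD с усечёнными контрольными переменными. Для признаков с конечным моментом порядка $2p$, $1<p<2$, найден минимаксный порядок второго члена ошибки.

## Keywords

Temporal Difference Learning, Variance Reduction, Heavy Tails, Minimax Lower Bounds

## 1 Introduction

Policy evaluation asks for the value function $v_\pi(s)=\mathbb E[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$ of a fixed policy $\pi$ in a Markov decision process with discount factor $\gamma\in(0,1)$. On a large state space, $v_\pi(s)$ is approximated by $\psi(s)^\top\theta$ with features $\psi(s)\in\mathbb R^d$. A transition $\xi=(s,s',r)$ defines

$$A=\psi(s)\{\psi(s)-\gamma\psi(s')\}^\top,\qquad b=r\,\psi(s).\tag{1}$$

TD methods estimate the solution $\theta_*$ of $\bar A\theta=\bar b$, where $\bar A=\mathbb EA$ and $\bar b=\mathbb Eb$. With $N$ independent transitions, the benchmark for the MSE is $\mathrm{Tr}(\Sigma_\infty)/N$, where

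$$\varepsilon=A\theta_*-b,\qquad\Sigma_\varepsilon=\mathbb E[\varepsilon\varepsilon^\top],\qquad\Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}.\tag{2}$$

Our starting point is the thesis [7]. Its Theorem 1 treats averaged TD(0) with step size $\eta$ and $\|\psi\|\le1$, started at $\theta_*$. It gives

$$\mathbb E^{1/2}\|\hat\theta-\theta_*\|^2\le\sqrt{\mathrm{Tr}(\Sigma_\infty)/N}+O\big(\eta^{-1}N^{-3/2}+\eta^{1/2}N^{-1/2}+\eta^{3/2}\big).\tag{3}$$

With the best $\eta$, the remainder is $O(N^{-5/6})$. Theorems 2 and 3 of [7] treat VRTD, with the larger leading constant $\|\bar A^{-1}\|\sqrt{\mathrm{Tr}(\Sigma_\varepsilon)}$. Their purpose is to avoid the variance condition of [11],

$$\mathbb E\|(A-\bar A)x\|^2\le\varsigma^2\,x^\top\Sigma_\psi x,\qquad\Sigma_\psi=\mathbb E[\psi(s)\psi(s)^\top].\tag{4}$$

However, $\|\psi\|\le1$ already implies (4) with $\varsigma=2$. Condition (4) involves fourth moments of the features, and these play no role in the definition of $\Sigma_\infty$. We determine what can be achieved when they are infinite.

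- **No variance condition.** Theorem 1 is a finite-sample bound with leading term $\sqrt{\mathrm{Tr}(\Sigma_\infty)/N}$, valid from any starting point. It requires no moments beyond $\Sigma_\psi$ and $\Sigma_\varepsilon$. Under these assumptions both algorithms of [7] can have infinite MSE (Proposition 2).
- **Smaller remainder.** If $\mathbb E\|\psi\|^{2p}\le1$ with $1<p<2$, the remainder is $O(N^{1/2-p})$. This improves on (3) as soon as $p>4/3$. For $p\ge2$, which covers the setting of [7], it is $O(N^{-3/2}\log^2N)$ (Theorem 2).
- **Matching lower bound.** For $1<p<2$ the remainder is optimal among all estimators, simultaneously in $N$, $\gamma$ and $\lambda_{\min}(\Sigma_\psi)$, up to a factor depending only on $p$ (Theorem 3).
- **No tuning.** Parameters depending on $N$ alone give the leading constant one, and the optimal exponent for every $p\in(1,2)$ at once (Corollary 1).

## 2 Literature review

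TD learning is due to Sutton [16], and its convergence with linear features to Tsitsiklis and Van Roy [17]. The matrix $\Sigma_\infty$ is the limiting covariance of averaged stochastic approximation [14].

Finite-sample bounds for averaged TD(0) appear in [7, 9, 15, 19], all for bounded features. The recent bound of Kobeissi and Berthier [9] does not depend on $\lambda_{\min}(\Sigma_\psi)$. Its leading term is a worst-case quantity rather than $\Sigma_\infty$, so it is not comparable with ours.

Khamaru et al. [8] used variance reduction to obtain instance-dependent guarantees in the tabular case. The closest work with linear features is that of Li, Lan and Pananjady [11]. They prove a local asymptotic minimax bound given by $\Sigma_\infty$. Under (4), they match it up to a constant factor once the batches exceed a multiple of $\varsigma^2(1-\gamma)^{-2}/\lambda_{\min}(\Sigma_\psi)$. We borrow their epoch structure and their auxiliary point $\theta_k'$.

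Our recursive control variable is a batched form of the one in ROOT-SGD [10] and ROOT-SA [12], which are related to SARAH [13]. ROOT-SGD already attains a leading constant of one in stochastic optimization. These analyses need the random operator to be Lipschitz at least in mean square, which here means $\mathbb E\|A\|^2<\infty$. Geometrically growing batches were used in [5].

Cayci and Eryilmaz [2] study TD with heavy-tailed rewards and bounded features. Wang et al. [18] study stochastic gradient descent with noise of infinite variance. In both, the noise at the solution is heavy-tailed and the rates are slower than $N^{-1/2}$. In our setting, least-squares TD [1] is asymptotically normal by Slutsky's lemma, but it stores a $d\times d$ matrix, and that argument gives no MSE bound.

Truncation at a level proportional to the sample size comes from the classical proof of the law of large numbers [4]. Our lower bound combines the van Trees inequality [6] with a rarely observed atom, a standard device in heavy-tailed estimation [3]. To our knowledge, neither the efficient MSE bound for $\mathbb E\|A\|^2=\infty$ nor the minimax order of its second term was known.

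## 3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $Q\succ0$, put $\langle x,y\rangle_Q=x^\top Qy$, and let $\|\cdot\|_Q$ denote the corresponding vector and operator norms. For a random vector $X$, put $|X|_2=\mathbb E^{1/2}\|X\|_Q^2$.

The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Both may change from line to line. The notation $x\lesssim y$ means $x\le Cy$. We fix $q=1/400$ throughout. No constant has been optimized.

## 4 Main results

### 4.1 Bounds for VRTD with truncated control variables

The state space is arbitrary. We make two assumptions.

**TD1.** *The samples $(s,s',r)$ are i.i.d. The state $s$ follows a stationary distribution of the policy, and $s'$ is the next state. The reward may be random given $(s,s')$.*

**TD2′.** *$\mathbb E\|\psi(s)\|^2<\infty$ and $\Sigma_\psi\succeq\lambda I$ for some $\lambda>0$. Moreover, $\mathbb E\|b\|<\infty$ and $\mathbb E\|\varepsilon\|^2<\infty$.*

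The algorithm has $K$ warm-up epochs, indexed by $k=1-K,\dots,0$, followed by $M$ main epochs. Given a budget $N\ge64Kn$, Lemma 4 constructs batch sizes $N_1,\dots,N_M$. They start at $n$, grow geometrically, and then shrink geometrically back to $n$.

Put $S_k=N_1+\dots+N_k$, with $S_0=0$ and $S=S_M$. For $k\ge1$, set $\rho_k=S_{k-1}/S_k$. For $k\le0$, set $N_k=n$ and $\rho_k=0$.

---

**Algorithm 1** Truncated recursive VRTD

**Input:** budget $N$, integers $K,n\ge1$, step size $\eta>0$, level $\tau>0$, starting point $\hat\theta_{-K}=\theta_{\rm init}$.

**For** $k=1-K,\dots,M$:

1. Draw $N_k$ fresh samples, which define
$$\hat g_k(\theta)=\frac1{N_k}\sum_{i=1}^{N_k}\mathbf 1\{\|A_i\|\le\tau N_k\}(A_i\theta-b_i).$$
2. Compute the control variable, omitting the second term when $\rho_k=0$:
$$h_k=\hat g_k(\hat\theta_{k-1})+\rho_k\big(h_{k-1}-\hat g_k(\hat\theta_{k-2})\big).$$
3. Set $\theta_{k,0}=\hat\theta_{k-1}$. For $t=1,\dots,n$, draw a fresh sample and put
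$$\theta_{k,t}=\theta_{k,t-1}-\eta\Big(\mathbf 1\{\eta\|A_{k,t}\|\le1\}A_{k,t}(\theta_{k,t-1}-\theta_{k,0})+h_k\Big).$$
4. Set $\hat\theta_k=\frac1n\sum_{t=0}^{n-1}\theta_{k,t}$.

**Output:** $\hat\theta=\hat\theta_M$.

---

Since $\|A\|=\|\psi(s)\|\,\|\psi(s)-\gamma\psi(s')\|$, each sample is processed once in $O(d)$ operations, and the memory is $O(d)$. Without the indicators and with $\rho_k=0$, an epoch is an ordinary VRTD epoch.

We measure the error in any norm $\|\cdot\|_Q$ with $I\preceq Q\preceq\Sigma_\psi/\lambda$. The choice $Q=I$ gives the norm of [7]. The choice $Q=\Sigma_\psi/\lambda$ gives a multiple of the value function norm of [11]. Define

$$a=(1-\gamma)\lambda,\qquad\sigma^2=\mathrm{Tr}(Q\Sigma_\infty)=\mathbb E\|\bar A^{-1}\varepsilon\|_Q^2.$$

The variance of $A$ is replaced by two non-increasing functions:

$$\Delta(R)=\sup_{R'\ge R}\max\Big\{\mathbb E\big[\|A\|\mathbf 1\{\|A\|>R'\}\big],\ \frac1{R'}\sup_{\|x\|_Q=1}\mathbb E\big[\|Ax\|^2\mathbf 1\{\|A\|\le R'\}\big]\Big\},$$

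$$\Lambda(m)=\max\{1/\tau,\ \tau/a^2\}\,\Delta(\tau m).$$

**Theorem 1.** *Assume TD1 and TD2′. Let $N\ge64Kn$, and suppose that*

$$\eta a\le1,\qquad\frac1{\eta an}+\frac{5\Delta(1/\eta)}a\le q^2,\qquad2\Lambda(n)\le q^2.\tag{5}$$

*Then Algorithm 1 uses at most $N$ samples, and*

$$\mathbb E^{1/2}\|\hat\theta-\theta_*\|_Q^2\le\sqrt{\frac{\mathrm{Tr}(Q\Sigma_\infty)}N}\,(1+C\delta_N)+2^{-K}\|\theta_{\rm init}-\theta_*\|_Q,\tag{6}$$

*where*

$$\delta_N=\frac{n\,(K+\log(N/n))}N+\frac1N\Big(\sum_{i\ge0:\ 2^in\le N}\sqrt{2^in\,\Lambda(2^in)}\Big)^2.$$

The next proposition shows that (5) holds once $\eta$ is small enough and $n$ is then taken large enough. It is the only place where the proof of Theorem 1 uses the TD form of $A$.

**Proposition 1.** *Under TD1 and TD2′, every $x\in\mathbb R^d$ satisfies*

$$x^\top\bar Ax\ge a\|x\|_Q^2,\qquad\|\bar A^{-1}x\|_Q\le\|x\|/a.\tag{7}$$

*Moreover, $\Delta(R)\le\mathbb E[\|A\|\min\{1,\|A\|/R\}]$, which tends to $0$ as $R\to\infty$.*

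*Proof.* The states $s$ and $s'$ have the same law. By Cauchy–Schwarz,
$$x^\top\bar Ax\ge(1-\gamma)x^\top\Sigma_\psi x\ge a\|x\|_Q^2.$$
For $y=\bar A^{-1}x$ this gives $a\|y\|_Q^2\le y^\top x\le\|y\|_Q\|x\|$. The bound on $\Delta$ follows from $\|Ax\|\le\|A\|\|x\|_Q$. It tends to zero by dominated convergence, since $\mathbb E\|A\|\le2\mathbb E\|\psi(s)\|^2$. □

We now decompose the error. Epoch $k$ approximates the point $\theta_k'=\hat\theta_{k-1}-\bar A^{-1}h_k$. Put

$$e_k=\hat\theta_k-\theta_*,\qquad y_k=\theta_k'-\theta_*,\qquad d_k=e_k-y_k.$$

Write $\hat g_k(\theta)=\hat A_k(\theta-\theta_*)+\hat g_k(\theta_*)$, and set

$$U_k=I-\bar A^{-1}\hat A_k,\qquad w_k=-\bar A^{-1}\hat g_k(\theta_*).$$

Then $\theta-\theta_*-\bar A^{-1}\hat g_k(\theta)=U_k(\theta-\theta_*)+w_k$. Step 2 and Lemma 1 therefore give

$$\begin{aligned}y_k&=\rho_ky_{k-1}+(1-\rho_k)w_k+U_k(e_{k-1}-\rho_ke_{k-2}),\\ e_k&=y_k+G_k(e_{k-1}-y_k),\end{aligned}\tag{8}$$

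where the random matrix $G_k$ depends only on the samples of step 3 in epoch $k$. For $k\ge1$, the first line reads

$$S_ky_k=S_{k-1}y_{k-1}+z_k,\qquad z_k=N_kw_k+U_kv_k,\qquad v_k=S_ke_{k-1}-S_{k-1}e_{k-2}.\tag{9}$$

Let $J_k=N_k(w_k-\mathbb Ew_k)$. Summing (9) yields

$$Se_M=J+H,\qquad J=\sum_{k=1}^MJ_k,\qquad H=\sum_{k=1}^M(N_k\mathbb Ew_k+U_kv_k)+Sd_M.\tag{10}$$

Minkowski's inequality applied to (10) would lose a square root, giving $\sqrt{\delta_N}$ in (6). We therefore estimate the correlation of $H$ with $J$ separately.

*Proof of Theorem 1.* The system (8) is linear in the initial error and the sequence $(w_k)$. Its solution is thus the sum of a transient part, in which all $w_k$ are zero, and a fluctuation part, in which $e_{-K}=0$. We bound the two parts in turn, using the same letters for each. All second moments are finite, because the truncated matrices are bounded.

Write $\Lambda_k=\Lambda(N_k)$, so that $\Lambda_k\le q^2/2$. Lemmas 1 and 2 give

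$$|G_kX|_2\le q|X|_2,\qquad|U_kX|_2\le\sqrt{2\Lambda_k}\,|X|_2\le q|X|_2,\qquad|w_k|_2\le\frac{1.01\,\sigma}{\sqrt{N_k}},\tag{11}$$

whenever $X$ is independent of the matrix acting on it. During the warm-up, (8) and (11) imply

$$|e_k|_2\le3q|e_{k-1}|_2+(1+q)|w_k|_2.\tag{12}$$

*Step 1: the transient part.* By (12), $|e_0|_2\le(3q)^K\|\theta_{\rm init}-\theta_*\|_Q$. Apply Lemma 3 to $|\cdot|_2$, with $\alpha=1/2$ and $\Gamma=\sqrt n|e_0|_2$. This gives

$$|e_M|_2\le51|e_0|_2\le2^{-K}\|\theta_{\rm init}-\theta_*\|_Q.$$

The remaining steps concern the fluctuation part.

*Step 2: the size of $H$.* By (12), $|e_0|_2\le2\sigma/\sqrt n$. Lemma 3 with $\alpha=1/2$ and $\Gamma=2\sigma$ gives

$$|v_k|_2\lesssim\sigma\sqrt{N_k},\qquad S|d_M|_2\le2\sigma\sqrt n.\tag{13}$$

The second bound uses $N_M=n$, which is why the batches shrink at the end. Define

$$T=\sqrt n+\sum_{k=1}^M\sqrt{N_k\Lambda_k}.$$

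By Lemma 2, (11) and (13),

$$\sum_{k=1}^M\big(N_k\|\mathbb Ew_k\|_Q+|U_kv_k|_2\big)\lesssim\sigma T,\qquad\text{and hence}\qquad|H|_2\lesssim\sigma T.\tag{14}$$

*Step 3: the means.* Equations (9) and (14) give $S_k\|\mathbb Ey_k\|_Q\lesssim\sigma T$. By independence,

$$\mathbb Ee_k=\mathbb Ey_k+(\mathbb EG_k)(\mathbb Ee_{k-1}-\mathbb Ey_k),\qquad\|\mathbb EG_k\|_Q\le q.$$

For $1\le k<M$ we have $S_{k+1}\le3S_k$, so

$$S_{k+1}\|\mathbb Ee_k\|_Q\le C\sigma T+3q\,S_k\|\mathbb Ee_{k-1}\|_Q.$$

Also $S_1\|\mathbb Ee_0\|_Q\le2\sigma T$. By induction all these quantities are at most a constant times $\sigma T$. Consequently

$$\|\mathbb Ev_k\|_Q\lesssim\sigma T.\tag{15}$$

*Step 4: the correlation with $J$.* Define the seminorm

$$|X|_J=\sup_{\|B\|_Q\le1}\big|\mathbb E\langle BX,J\rangle_Q\big|,$$

where $B$ ranges over deterministic matrices. It vanishes on vectors independent of $J$, in particular on constants and on $e_0$.

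The $J_k$ are independent and centered, so Lemma 2 gives $|N_kw_k|_J\le|J_k|_2^2\le N_k\sigma^2$. The matrix $G_k$ is independent of $(e_{k-1},y_k,J)$ and may be replaced by its mean. Hence $|d_k|_J\le q|e_{k-1}-y_k|_J$.

Next, $v_k$ is determined before epoch $k$, while $(U_k,J_k)$ is independent of the earlier epochs. Splitting $J$ into the terms before, at and after epoch $k$ gives

$$\mathbb E\langle BU_kv_k,J\rangle_Q=\mathbb E\langle B(\mathbb EU_k)v_k,J\rangle_Q+\mathbb E\langle B(U_k-\mathbb EU_k)\mathbb Ev_k,J_k\rangle_Q.$$

By Lemma 2 and Cauchy–Schwarz,

$$|U_kv_k|_J\le\Lambda_k|v_k|_J+\sigma\sqrt{N_k\Lambda_k}\,\|\mathbb Ev_k\|_Q.\tag{16}$$

By (13), the last term is at most $C\sigma^2N_k$. Thus Lemma 3 applies to $|\cdot|_J$, now with $\alpha=1$ and $\Gamma=C\sigma^2$. It gives

$$|v_k|_J\lesssim\sigma^2N_k,\qquad S|d_M|_J\lesssim\sigma^2n.$$

Substitute the first of these bounds and (15) into (16), and sum over $k$:

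$$|\mathbb E\langle H,J\rangle_Q|\le|H|_J\lesssim\sigma^2\Big(\sum_kN_k\Lambda_k+T\sum_k\sqrt{N_k\Lambda_k}+n\Big)\lesssim\sigma^2T^2.\tag{17}$$

*Step 5: conclusion.* We have $|J|_2^2\le S\sigma^2$. Expanding the square in (10) and using (14) and (17),

$$|e_M|_2^2\le\frac{\sigma^2}S\Big(1+\frac{CT^2}S\Big).$$

Lemma 4 gives the sample count, together with $S\ge N/2$ and $N-S\lesssim N\delta_N$. Each interval $[2^in,2^{i+1}n)$ contains at most five batch sizes and $\Lambda$ is non-increasing, so $T^2\lesssim N\delta_N$. Therefore $|e_M|_2^2\le\sigma^2(1+C\delta_N)/N$. Taking square roots and adding the transient part proves (6). □

### 4.2 Bounds under moment assumptions

To make $\delta_N$ explicit, we use the following condition for $p\in[1,\infty]$.

**TD3($p$).** *$\mathbb E\|\psi(s)\|^{2p}\le1$. For $p=\infty$ this means $\|\psi(s)\|\le1$ almost surely.*

For $p>1$, put $p'=p/(p-1)$, with $p'=1$ when $p=\infty$. Define

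$$N_*=(1-\gamma)^{-\max\{2,p'\}}\lambda^{-p'}.$$

For $p\le2$ this gives $(N_*/N)^{p-1}=a^{-p}N^{1-p}$.

**Theorem 2.** *Assume TD1, TD2′ and TD3($p$) with $p>1$. If $p>2$, take $Q=\Sigma_\psi/\lambda$. Put $\bar p=\min\{p,2\}$ and choose*

$$\tau=a,\qquad n=\Big\lceil2q^{-2}(40/q^2)^{1/(\bar p-1)}N_*\Big\rceil,\qquad\eta=\frac2{q^2an}.$$

*Then (6) holds for all $K\ge1$ and $N\ge64Kn$, with*

$$\delta_N\le\begin{cases}C_p\Big[\Big(\dfrac{N_*}N\Big)^{p-1}+\dfrac{KN_*}N\Big],&1<p<2,\\[3mm]C\,\dfrac{N_*}N\Big(K+\log^2\dfrac N{N_*}\Big),&2\le p\le\infty.\end{cases}$$

*Proof.* We first show that

$$\Lambda(m)=\Delta(am)/a\le4(N_*/m)^{\bar p-1}\qquad\text{for }m\ge4N_*.\tag{18}$$

Stationarity and the Cauchy–Schwarz and Minkowski inequalities give $\mathbb E\|A\|^p\le2^p$.

Let $p\le2$. Since $\min\{1,t\}\le t^{p-1}$, Proposition 1 yields

$$\Delta(R)\le R^{1-p}\,\mathbb E\|A\|^p,\tag{19}$$

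and (18) follows.

Let $p>2$. For $m\ge4N_*$, the tail term satisfies

$$a^{-1}\mathbb E\big[\|A\|\mathbf 1\{\|A\|>am\}\big]\le\big((2/a)^{p'}/m\big)^{p-1}\le4N_*/m,$$

and it vanishes when $p=\infty$. For the other term, fix $x$ with $\|x\|_Q=1$ and put $Y=(\{\psi(s)-\gamma\psi(s')\}^\top x)^2$. Then $\|Y\|_{L^1}\le4\lambda$ and $\|Y\|_{L^p}\le4$. Two applications of Hölder's inequality give

$$\mathbb E\|Ax\|^2=\mathbb E[\|\psi(s)\|^2Y]\le\|Y\|_{L^{p'}}\le\|Y\|_{L^1}^{2-p'}\|Y\|_{L^p}^{p'-1}\le4\lambda^{2-p'}.$$

Dividing by $a^2m$ gives $4N_*/m$. Both bounds decrease in $m$, so (18) holds.

Now $1/(\eta an)=q^2/2$, and (18) gives $\Delta(1/\eta)/a=\Lambda(q^2n/2)\le q^2/10$. Also $\eta a\le1$ and $\Lambda(n)\le q^2/10$. Hence (5) holds.

Finally, insert (18) into $\delta_N$. For $p<2$ the sum is geometric and is at most $C_p(N_*^{p-1}N^{2-p})^{1/2}$. In this case we also have $(n/N)\log(N/n)\le C_p(N_*/N)^{p-1}$. For $p\ge2$ the sum has at most $1+\log_2(N/n)$ terms, each at most $2\sqrt{N_*}$. □

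Take $K=\lceil2\log_2N\rceil$, so that the transient term is $O(N^{-2})$. Bounded features satisfy TD3(2), and the case $p=2$, $Q=I$ replaces the remainder $N^{-5/6}$ of (3) by $N^{-3/2}\log^2N$. For $p=\infty$ we get $N_*=(1-\gamma)^{-2}\lambda^{-1}$. This is the batch size of [11] with $\varsigma=2$, now with leading constant one. For $p<2$, the results of [7, 11] do not apply in general.

**Corollary 1.** *Assume TD1 and TD2′. Run Algorithm 1 with $K=\lceil2\log_2N\rceil$, $n=K^2$, $\eta=1/K$ and $\tau=1$. Then, as $N\to\infty$,*

$$\mathbb E\|\hat\theta-\theta_*\|_Q^2\le\frac{\mathrm{Tr}(Q\Sigma_\infty)}N+o(1/N).$$

*If $\mathbb E\|\psi(s)\|^{2p}<\infty$ for some $p\in(1,2)$, the remainder is $O(N^{-p})$.*

*Proof.* We have $\eta\to0$ and $\eta an=aK\to\infty$. By Proposition 1, the hypotheses of Theorem 1 hold for large $N$. Since $\Lambda$ is non-increasing,
$$\delta_N\le CN^{-1}\log^3N+12\Lambda(n)\to0.$$
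Under the additional moment assumption, (19) gives $\Lambda(m)=O(m^{1-p})$ and hence $\delta_N=O(N^{1-p})$. Squaring (6) completes the proof. □

### 4.3 Lower bound

Fix $\gamma\in(0,1)$, $\lambda\in(0,1/2]$ and $p\in[1,2]$. Let $\mathcal M_p$ be the class of problems, in any dimension, that satisfy TD1, TD2′ and TD3($p$), with $\mathrm{Tr}(\Sigma_\infty)>0$ and $\|\theta_*\|^2\le400\,\mathrm{Tr}(\Sigma_\infty)$. The last condition ensures that the lower bound is not caused by a distant starting point. Define

$$\mathcal R_N=\inf_{\tilde\theta}\ \sup_{\mathcal M_p}\ \frac{N\,\mathbb E\|\tilde\theta-\theta_*\|^2}{\mathrm{Tr}(\Sigma_\infty)},\qquad\kappa_N=\frac1{((1-\gamma)\lambda)^p\,N^{p-1}}.$$

The infimum is over all estimators based on $N$ samples, with no restriction on memory or computation.

**Theorem 3.**

1. *If $\kappa_N\le1$, then $\mathcal R_N\ge1+\kappa_N/16$.*
2. *For every $N$, $\mathcal R_N\ge\frac1{25}\min\{\kappa_N^{2/p},N\}$.*
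3. *If $1<p<2$ and $N\ge C_pN_*(\log 2N)^{1/(2-p)}$, then*
$$\kappa_N/16\le\mathcal R_N-1\le C_p\kappa_N,$$
*and Algorithm 1 attains the upper bound.*

We use the van Trees inequality [6] in the following form. Consider a Gaussian location model with Fisher information $\mathcal I\ge0$, and the prior density $t^{-1}\cos^2(\pi\theta/(2t))$ on $[-t,t]$. Every estimator has Bayes squared risk at least $(\mathcal I+\pi^2/t^2)^{-1}$.

*Proof.* The idea is that a rare state with a large feature lowers $\Sigma_\infty$, although it is usually absent from the data.

Fix $\omega\in(0,1/8]$. On the states $\{0,1,2\}$, define the law of $(s,s')$ by

| $(s,s')$ | $(1,1)$ | $(0,0)$ | each of $(1,0),(0,1),(2,0),(0,2)$ |
|---|---|---|---|
| probability | $\frac12-\omega$ | $\frac12-3\omega$ | $\omega$ |

This law is symmetric, so it defines a stationary chain. The chain is irreducible and aperiodic. Take $d=1$ and

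$$\psi(0)=0,\qquad\psi(1)=\sqrt{2\lambda},\qquad\psi(2)=u,\qquad u^2=(2\omega)^{-1/p}.$$

Then $\Sigma_\psi\ge\lambda$ and $\mathbb E|\psi|^{2p}=\frac12(2\lambda)^p+\frac12\le1$.

For a parameter $\theta$, put $r=0$ when $s=0$. Otherwise put

$$r=(\psi(s)-\gamma\psi(s'))\theta+\zeta\,\mathbf 1\{s=s'=1\},$$

where $\zeta$ is an independent standard normal variable. Then $\theta_*=\theta$, and

$$\Sigma_\varepsilon=\lambda(1-2\omega),\qquad\bar A=a(1-2\omega)+2\lambda\omega+\omega u^2\ge a+\omega u^2.$$

Thus $\Sigma_\infty$ does not depend on $\theta$, and $\Sigma_\infty\le\lambda/(a+\omega u^2)^2$. The problem belongs to $\mathcal M_p$ whenever $|\theta|\le t:=20\sqrt{\Sigma_\infty}$.

Let $E$ be the event that no sample has $(s,s')=(1,0)$ or $(2,0)$. Then $\mathbb P(E)\ge1-2N\omega$. Condition on all the observed states, whose law does not depend on $\theta$. On $E$, only the $m$ samples of type $(1,1)$ carry information about $\theta$. They form a Gaussian location model with

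$$\mathcal I=2ma^2/\lambda,\qquad\mathbb E[m\mid E]=N/2.$$

By the van Trees and Jensen inequalities, the Bayes risk is at least

$$\frac{1-2N\omega}{Na^2/\lambda+1/(40\Sigma_\infty)}.$$

Multiplying by $N/\Sigma_\infty$ gives

$$\mathcal R_N\ge\frac{1-2N\omega}{(1+\omega u^2/a)^{-2}+1/(40N)}.\tag{20}$$

For part 1, put $x=4^{-p}\kappa_N\le1/4$ and $\omega=x/(2N)$. Then $u^2=4aN$ and $\omega u^2/a=2x$. Moreover $Nx=(4a)^{-p}N^{2-p}\ge1/4$, so $(1+2x)^2/(40N)\le x/2$. Now (20) gives

$$\mathcal R_N\ge\frac{(1-x)(1+2x)^2}{1+x/2}\ge\frac{1+2x}{1+x/2}\ge1+x\ge1+\frac{\kappa_N}{16}.$$

For part 2, take $\omega=1/(8N)$. Then $\omega u^2/a\ge\kappa_N^{1/p}/4$, and (20) gives

$$\mathcal R_N\ge\frac{3/4}{16\kappa_N^{-2/p}+1/(40N)}\ge\frac1{25}\min\{\kappa_N^{2/p},N\}.$$

For part 3, the hypothesis gives $\kappa_N\le1$, so the lower bound is part 1. For the upper bound, apply Theorem 2 with $Q=I$, $\theta_{\rm init}=0$ and $K=\lceil2\log_2N\rceil$. The hypothesis ensures $N\ge64Kn$ and $KN_*/N\le C_p\kappa_N$. Hence
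$$\sqrt{\mathcal R_N}\le1+C_p\kappa_N+20N^{-3/2}.$$
Since $N^{-3/2}\le\kappa_N\le1$, squaring finishes the proof. □

For $p=2$, Theorem 2 and part 1 agree up to a factor $\log^2N$ for large $N$. For $p=1$, part 2 gives $\liminf_N\mathcal R_N\ge1/(25a^2)$. Thus, when $a<1/5$, no estimator achieves the conclusion of Corollary 1 uniformly over $\mathcal M_1$.

### 4.4 An example

The next example shows that the algorithms of [7] must be changed in this setting.

**Proposition 2.** *There is a problem satisfying TD1 and TD2′, with $\mathbb E|\psi|^{2p}<\infty$ for all $p<2$, on which the following hold for every step size.*

1. *Averaged TD(0) has infinite MSE after any number $N\ge2$ of steps.*
2. *Every epoch of ordinary VRTD started away from $\theta_*$ has infinite MSE.*

*Proof.* Let $s$ and $s'$ be independent Student variables with four degrees of freedom. Let $\psi(s)=s$, and let $r$ be an independent random sign. Then $\theta_*=0$ and $b=rs\in L^2$, while $A=s^2-\gamma ss'\notin L^2$. Thus $A\theta-b\notin L^2$ for every $\theta\ne0$.

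For TD(0), $\theta_{N-1}\ne0$ with positive probability, since flipping $r_{N-1}$ changes it almost surely. Given the first $N-1$ samples, the average of $\theta_1,\dots,\theta_N$ is a constant minus $\frac\eta N(A_N\theta_{N-1}-b_N)$. It therefore has infinite second moment.

A VRTD epoch started at $\theta$ outputs $\theta-c\,\hat g(\theta)$. Here $\hat g(\theta)$ is an average of independent copies of $A\theta-b$. The factor $c$ is a nonzero polynomial in the inner-loop states, so it is independent of $\hat g(\theta)$ and almost surely nonzero. For $\theta\ne0$ the output is therefore not in $L^2$. □

## 5 Conclusion

The term $\mathrm{Tr}(\Sigma_\infty)/N$ can be attained in one pass and with linear memory, without any variance condition on the update matrix. When the features have $2p$ moments with $1<p<2$, the minimax relative excess has order $((1-\gamma)\lambda)^{-p}N^{1-p}$.

Several questions remain open. A logarithmic gap remains at $p=2$, and we prove no matching lower bound for $p>2$. The algorithm needs the budget $N$ in advance, and the analysis covers independent samples only.

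## A Technical proofs

The assumptions of Theorem 1 are in force throughout this appendix.

### A.1 A single epoch

**Lemma 1.** *There is a random matrix $G_k$, depending only on the samples of step 3 in epoch $k$, such that*
$$\hat\theta_k-\theta_k'=G_k(\hat\theta_{k-1}-\theta_k').$$
*It satisfies $\mathbb E\|G_kx\|_Q^2\le q^2\|x\|_Q^2$ for all $x\in\mathbb R^d$.*

*Proof.* Put $u_t=\theta_{k,t}-\theta_k'$ and $\tilde A_t=\mathbf 1\{\eta\|A_{k,t}\|\le1\}A_{k,t}$. Since $h_k=\bar Au_0$,

$$u_t=u_{t-1}-\eta F_t(u_{t-1}),\qquad F_t(u)=\tilde A_tu-(\tilde A_t-\bar A)u_0.$$

Each $u_t$ is linear in $u_0$, and averaging over $t$ defines $G_k$.

Now fix $u_0$ and write $\Delta=\Delta(1/\eta)$. By definition,
$$\|\mathbb E\tilde A_t-\bar A\|\le\Delta,\qquad\mathbb E\|\tilde A_tx\|^2\le(\Delta/\eta)\|x\|_Q^2.$$
Condition (5) gives $5\Delta\le a$ and $\eta\Delta\le1$. For fixed $u$, (7) then yields

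$$u^\top\mathbb EF_t(u)\ge\Big(a-\frac{3\Delta}2\Big)\|u\|_Q^2-\frac\Delta2\|u_0\|_Q^2.$$

For the second moment,

$$\mathbb E\|F_t(u)\|^2\le\frac{2\Delta}\eta\|u\|_Q^2+2\Big(\frac\Delta\eta+\Delta^2\Big)\|u_0\|_Q^2\le\frac{2\Delta}\eta\|u\|_Q^2+\frac{4\Delta}\eta\|u_0\|_Q^2.$$

Since $2a-5\Delta\ge a$, these two bounds give

$$\mathbb E\|u_t\|^2\le\mathbb E\|u_{t-1}\|^2-\eta a\,\mathbb E\|u_{t-1}\|_Q^2+5\eta\Delta\|u_0\|_Q^2.$$

Sum over $t=1,\dots,n$, and use convexity and $\|u_0\|\le\|u_0\|_Q$:

$$\mathbb E\Big\|\frac1n\sum_{t=0}^{n-1}u_t\Big\|_Q^2\le\Big(\frac1{\eta an}+\frac{5\Delta}a\Big)\|u_0\|_Q^2\le q^2\|u_0\|_Q^2.\qquad\square$$

**Lemma 2.** *Let $\Lambda_k=\Lambda(N_k)$. For all $x\in\mathbb R^d$,*

$$\|\mathbb EU_k\|_Q\le\Lambda_k,\qquad\mathbb E\|(U_k-\mathbb EU_k)x\|_Q^2\le\Lambda_k\|x\|_Q^2,$$

$$\|\mathbb Ew_k\|_Q\le\sigma\sqrt{\Lambda_k/N_k},\qquad\mathbb E\|w_k-\mathbb Ew_k\|_Q^2\le\sigma^2/N_k.$$

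*Proof.* Let $D=\{\|A\|>\tau N_k\}$ and $\Delta=\Delta(\tau N_k)$. We have $\mathbb EU_k=\bar A^{-1}\mathbb E[A\mathbf 1_D]$. By (7), its norm is at most $\Delta/a$. This is at most $\Lambda_k$, because $1/a$ is the geometric mean of $1/\tau$ and $\tau/a^2$.

By independence within the batch and (7),

$$\mathbb E\|(U_k-\mathbb EU_k)x\|_Q^2\le\frac{\mathbb E[\|Ax\|^2\mathbf 1_{D^c}]}{a^2N_k}\le\frac{\tau\Delta}{a^2}\|x\|_Q^2\le\Lambda_k\|x\|_Q^2.$$

Since $\mathbb E\varepsilon=0$, we have $\mathbb Ew_k=\mathbb E[\bar A^{-1}\varepsilon\mathbf 1_D]$. By Cauchy–Schwarz its norm is at most $\sigma\sqrt{\mathbb P(D)}$, and
$$\mathbb P(D)\le\frac{\Delta}{\tau N_k}\le\frac{\Lambda_k}{N_k}.$$

Finally, $w_k$ is an average of $N_k$ i.i.d. vectors, each with second moment at most $\sigma^2$. □

### A.2 Propagation over the main epochs

**Lemma 3.** *Let $|\cdot|$ be a seminorm on square-integrable random vectors. Let $\alpha\in\{1/2,1\}$ and $\Gamma\ge0$. Suppose that (9) holds, that $n|e_0|\le\Gamma n^\alpha$, and that for $1\le k\le M$*

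$$|z_k|\le\Gamma N_k^\alpha+q|v_k|,\qquad|d_k|\le q|e_{k-1}-y_k|.$$

*Then, for $1\le k\le M$,*

$$|v_k|\le400\,\Gamma N_k^\alpha,\qquad S_k|d_k|\le\Gamma N_k^\alpha,\qquad S_k|y_k|\le50\,\Gamma S_k^\alpha.$$

*Proof.* Put $\beta_k=\Gamma N_k^\alpha$. Since $S_0=0$, we may redefine $y_0=e_0$ and $d_0=0$ without affecting (9). By Lemma 4, for $1\le k<M$,

$$\beta_k\le2\beta_{k+1},\qquad N_{k+1}\le2S_k,\qquad S_{k+1}\le3S_k.$$

We argue by induction, starting from $|v_1|=n|e_0|\le\beta_1$. Suppose that the bound on $v_j$ holds for $j\le k$, and the bound on $d_j$ for $j<k$.

Then $|z_j|\le2\beta_j$ for $j\le k$. Summing (9) and applying Lemma 4(c) gives $S_j|y_j|\le50\Gamma S_j^\alpha$ for $1\le j\le k$. It follows that

$$N_{j+1}|y_j|\le100\beta_{j+1}\qquad\text{for }0\le j\le\min\{k,M-1\},$$

where the case $j=0$ follows from the hypothesis on $e_0$.

By (9), $S_k(y_k-y_{k-1})=z_k-N_ky_{k-1}$. Hence $S_k|y_k-y_{k-1}|\le102\beta_k$. The induction hypothesis also gives $S_k|d_{k-1}|\le6\beta_k$. Since $e_{k-1}-y_k=d_{k-1}-(y_k-y_{k-1})$,

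$$S_k|d_k|\le108q\beta_k\le\beta_k.$$

For $k<M$, write

$$v_{k+1}=N_{k+1}y_k+S_k(y_k-y_{k-1})+S_{k+1}d_k-S_kd_{k-1}.$$

Therefore
$$|v_{k+1}|\le100\beta_{k+1}+(102+3+6)\beta_k\le322\beta_{k+1},$$
which completes the induction. □

## B Auxiliary results

**Lemma 4.** *Let $K,n\ge1$ and $N\ge64Kn$ be integers. There are integers $N_1,\dots,N_M\ge n$ with the following properties.*

*(a) $N_1=N_M=n$, and $1/2\le N_{k+1}/N_k\le2$ for $1\le k<M$.*

*(b) Each interval $[2^in,2^{i+1}n)$ contains at most five terms of the sequence.*

*(c) $\sum_{j=1}^kN_j^\alpha\le25S_k^\alpha$ for $\alpha\in\{1/2,1\}$ and $1\le k\le M$.*

*(d) The total number of samples $S+(2K+M)n$ is at most $N$. Moreover, $S\ge N/2$ and $N-S\lesssim n(K+\log(N/n))$.*

*Proof.* Put
$$\bar M=\lceil2\log_2(N/n)\rceil+3,\qquad S=N-(2K+\bar M)n.$$
For $x=N/n\ge64K$ we have $2K+\bar M\le x/32+2\log_2x+4\le x/2$. Hence $S\ge N/2\ge32n$.

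Let $\ell\ge1$ be the largest integer with $2(2^\ell-1)n\le S-n$. Start from the sequence

$$n,\ 2n,\ \dots,\ 2^{\ell-1}n,\ 2^{\ell-1}n,\ \dots,\ 2n,\ n.$$

The difference between $S$ and its sum lies in $[n,(2^{\ell+1}+1)n)$. It is therefore a sum of at most three integers from $[n,2^\ell n]$. Insert these into the increasing half, keeping that half sorted.

Properties (a) and (b) hold by construction. Since $2^\ell n\le S$, we have $M\le2\ell+3\le\bar M$, which gives (d).

Property (c) is immediate for $\alpha=1$. For $\alpha=1/2$, property (b) gives

$$\sum_{j=1}^k\sqrt{N_j}\le5\sum_{i\ge0:\ 2^in\le S_k}\sqrt{2^{i+1}n}\le\frac{5\sqrt{2S_k}}{1-2^{-1/2}}\le25\sqrt{S_k}.\qquad\square$$
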